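# Tight Bounds and a Limit Law for the M/M/k Queue With Phase-Type and Other Random Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When idle servers are switched off, jobs must wait for servers to set up again. The order of this delay is known for Deterministic setup times. With finitely many servers, no comparable formula is known for random setup times, even Exponential ones.

We give one for every setup distribution that is new-better-than-used up to a factor $\kappa$. This class contains the Deterministic, two-point and phase-type distributions. We assume that the youngest setup is canceled first, that the offered load $R=k\rho$ is at least 100, and that the mean setup time is at least the mean service time $1/\mu$. The mean queue length is then at most a constant times $\mu\tau\sqrt R+\rho/(1-\rho)$, where the *effective setup time* $\tau$ is an explicit low quantile of the setup distribution. A matching lower bound holds under one further condition, which is automatic when $\rho\ge R^{-1/2}$. The constants depend only on $\kappa$.

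Under the same condition, we also find the limiting queue length distribution and the exact asymptotic mean as $R$, the relative setup time and $(k-R)/\sqrt R$ grow. This covers setup distributions with a power-law density at zero or a positive minimum.

## 1. Introduction

### 1.1 Why Does the Setup Distribution Matter?

A system that switches idle servers off pays a setup time whenever it needs one back. With one server, the resulting mean delay depends on the first two moments of the setup time, and variability is harmful (Welch 1964). With many servers, simulations show the reverse: Exponential setups can cause orders of magnitude less waiting than Deterministic setups of the same mean (Williams, Wang and Harchol-Balter 2025). So the mean setup time does not predict delay, and a designer needs to know what does.

### 1.2 Prior Art on the Scaling of Delay

Let $Q$ be the steady-state queue length. For a Deterministic setup time $\beta$, Williams et al. (2025) prove that $\mathbb E[Q]$ is within constant factors of $\mu\beta\sqrt R+1/(1-\rho)$, provided $R\ge100$ and $\mu\beta\ge100$. They note that the Exponential model, though exactly solvable by a recursion, has no known scaling law. They pose the Exponential, hyperexponential, phase-type and two-point cases as open problems.

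### 1.3 Our Results

**One formula.** Let $G$ be the distribution function of the setup time and $\beta$ its mean. Define the *effective setup time*

$$\tau=\inf\Big\{t>0:\ G(t)\Big(2+\min\Big(\mu t,\frac{k-R}{\sqrt R}\Big)\Big)\ge1\Big\}.\tag{1}$$

Suppose that $G$ is $\kappa$-NBU (Section 2), $R\ge100$, $\mu\beta\ge1$ and $G(\tau)\ge1/(2R)$. Theorem 1 shows that

$$\mathbb E[Q]\asymp\mu\tau\sqrt R+\frac{\rho}{1-\rho},$$

where $\asymp$ means that the ratio is bounded above and below, here by constants depending only on $\kappa$. This contains the Deterministic result and gives the order of the delay in all four open cases. Within this class, delay is governed by how early the *fastest* setups finish.

**A limit law.** Theorem 2 gives the limiting distribution of $Q/(\mu\tau\sqrt R)$ when setups are long, the system is large and $k-R\gg\sqrt R$. It applies when the setup distribution has a power-law density at zero or a positive minimum. In the first case only that power law matters, and in the second only the minimum does.

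### 1.4 Challenges and Our Approach

With Deterministic setups, the number of busy servers is a sliding minimum of the number of jobs, capped at $k$. With random setups it depends on the ages of all setups in progress and on the order of cancellations.

For Theorem 1 we use two estimates that need no knowledge of these ages. One says that a long queue produces many setup completions, and the other that a short queue produces few. We combine them with a drift identity that weights the backlog by the missing capacity. The resulting bounds supply the uniform integrability for Theorem 2.

### 1.5 Outline

Sections 2–4 give the model, related work and results. Section 5 reduces Theorem 1 to four lemmas, which Section 6 proves. Section 7 proves Theorem 2, and Section 8 concludes.

## 2. Model: The M/M/k/Setup Queue

**Jobs and servers.** Jobs arrive in a Poisson process of rate $k\lambda$ and wait in one FCFS queue for $k$ servers. Service times are Exponential with rate $\mu$. Put $\rho=\lambda/\mu<1$, $R=k\rho$ and $\Delta=k-R$. At time $t$ there are $N(t)$ jobs, of which $Z(t)$ are in service and $Q(t)=N(t)-Z(t)$ are waiting. Symbols without a time argument refer to steady state. By Little's law, the mean waiting time is $\mathbb E[T_Q]=\mathbb E[Q]/(\mu R)$.

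**The setup dynamics.** An arrival that finds a server off starts its setup. Setup times are independent copies of a random variable $S\in(0,\infty)$ with distribution function $G$ and mean $\beta$. A server that finishes a job takes a waiting job, or turns off if there is none. If setups then outnumber waiting jobs, the youngest setup is canceled. The number of setups in progress is therefore

$$U(t)=\min(N(t),k)-Z(t).$$

For Deterministic $S$ this is the model of Williams et al. (2025). For Exponential $S$ it is the model of Gandhi et al. (2014).

**The class of setup distributions.** For $\kappa\ge1$, call $G$ *$\kappa$-NBU* if

$$\Pr(S>x+\kappa t)\le\Pr(S>x)\Pr(S>t)\qquad\text{for all }x,t\ge0.\tag{2}$$

That is, the remaining time of a setup of any age is stochastically at most $\kappa S$. Rescaling $S$ preserves (2). The class contains the following distributions.

- Every new-better-than-used distribution, with $\kappa=1$. Examples are the Deterministic, Exponential, Erlang, uniform and shifted Exponential distributions.
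- Every distribution on $[\beta_1,\beta_2]$ with $\beta_1>0$, with $\kappa=\beta_2/\beta_1$.
- Every distribution whose hazard rate lies between $\eta$ and $\kappa\eta$ for a nondecreasing function $\eta$. Indeed, $\int_x^{x+\kappa t}\eta\ge\kappa\int_0^t\eta$.

The last item includes every phase-type distribution without an atom at zero. Its density is positive on $(0,\infty)$ and is asymptotic to a multiple of $t^{n-1}$ at zero, where $n$ is the least number of phases on a path to absorption. Its hazard rate has a positive limit at infinity (see Asmussen 2003). So the hazard rate is comparable to $\min(t,1)^{n-1}$.

Some tail condition is necessary. If $k-1<R<k$, one slow setup keeps the system overloaded, so $\mathbb E[S^2]=\infty$ forces $\mathbb E[Q]=\infty$.

**Steady state.** By (2), remaining setup times have exponential tails, uniformly in age. Over a long enough fixed interval, $N$ therefore has negative drift whenever it is large, and its increments are dominated by Poisson variables. From bounded $N$, the system empties in bounded time with probability bounded below. Hence it is positive recurrent and $N$ has all moments (Hajek 1982). Flow balance gives $\mathbb E[Z]=R$.

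## 3. Related Work

**Exponential setup.** Artalejo et al. (2005) solve the model with one setup at a time. Gandhi et al. (2010) solve the infinite-server model and give approximations for finite $k$. Gandhi et al. (2014) and Phung-Duc (2017) solve the finite-server model by recursions with order $k^2$ unknowns.

**Deterministic setup.** Williams, Harchol-Balter and Wang (2022) prove a lower bound, and Williams et al. (2025) prove matching bounds. From the latter we take the idea of a renewal cycle anchored near $R$ busy servers that begins with an accumulation phase. Their approximation also contains the Rayleigh integral that appears in Theorem 2.

**General setup.** Hong and Scully (2024) allow general setup times without cancellation and bound the suboptimality of the Gittins policy. Their setup term has order $k+\mu R\,\mathbb E[S^2]/\beta$ and is aimed at heavy traffic with fixed $k$. Le-Anh and Phung-Duc (2026) report, from simulations of a batch-service model, that more variable setups perform better.

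**Related techniques.** Our moment calculations use the drift method (see Eryilmaz and Srikant 2012). The role of the setup density at zero parallels that of the patience density at zero in queues with abandonment (Zeltyn and Mandelbaum 2005).

## 4. Results

### 4.1 Upper and Lower Bounds

**Theorem 1 (Effective setup time).** *Let $G$ be $\kappa$-NBU, $R\ge100$ and $\mu\beta\ge1$. Put $\Psi=\mu\tau\sqrt R+\rho/(1-\rho)$.*

*(a) For every integer $n\ge1$, $\ \mathbb E[Q^n]^{1/n}\le C\Psi$, where $C$ depends only on $\kappa$ and $n$.*

*(b) If also*

$$G(\tau)\ge\frac1{2R},\tag{3}$$

*then $\mathbb E[Q]\ge c\Psi$, where $c>0$ depends only on $\kappa$.*

By (1), condition (3) holds whenever $\rho\ge R^{-1/2}$ or $\mu\tau\le R$. For Deterministic setups it always holds, and $\tau=\beta$.

In general, $\tau$ is at most the median of $S$, so $\tau\le2\beta$. Thus Deterministic setups are the worst in the class for a given mean, up to a factor depending on $\kappa$.

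**Corollary 1 (Phase-type setups).** *Let $S=\beta S_0$, where $S_0$ is a fixed phase-type variable of mean one whose shortest path to absorption has $n\ge1$ phases. Suppose that $R\ge100$, $\mu\beta\ge1$ and (3) holds. Then, with constants depending only on the law of $S_0$,*

$$\mathbb E[Q]\asymp\mu\beta\sqrt R\left[(\mu\beta)^{-\frac1{n+1}}+\Big(1+\frac{k-R}{\sqrt R}\Big)^{-\frac1n}\right]+\frac\rho{1-\rho}.$$

*In particular, for Exponential and hyperexponential setups,*

$$\mathbb E[Q]\asymp\sqrt{\mu\beta R}+\frac{\mu\beta R}{k-R+\sqrt R}+\frac\rho{1-\rho}.$$

*Proof.* Up to the median, $G(t)\asymp(t/\beta)^n$. Substitute this in (1) and apply Theorem 1. ∎

### 4.2 The Limit Law

**Assumptions.** Let $S=\beta S_0$, where $S_0$ is a fixed $\kappa$-NBU variable of mean one. Consider systems satisfying (3) with

$$R\to\infty,\qquad\mu\beta\to\infty,\qquad\Delta/\sqrt R\to\infty.$$

We treat two cases.

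1. *Power law.* Near zero, $S_0$ has a density asymptotic to $c_0\alpha t^{\alpha-1}$, where $c_0>0$ and $1\le\alpha<\infty$. Then (1) gives
$$\tau\sim\beta\max\{(c_0\mu\beta)^{-1/(\alpha+1)},\ (c_0\Delta/\sqrt R)^{-1/\alpha}\}.$$
We assume that $\Delta/(\mu\tau\sqrt R)\to\gamma\in[0,\infty]$.
2. *Positive minimum.* The essential infimum $\beta_{\min}$ of $S$ is positive. Then $\tau\sim\beta_{\min}$.

**The profile.** For $\ell>0$, define a curve $q_\ell$ on an interval $[0,d(\ell)]$ as follows. In case 2, let $q_\ell(t)=\ell t$ and $d(\ell)=1$. In case 1, solve

$$q(0)=0,\quad z(0)=-\ell,\quad q'=-z,\quad z'(t)=\frac1{\gamma\wedge1}\int_0^{q(t)\wedge\gamma}\alpha\,(t-u(x))^{\alpha-1}\,dx,\tag{4}$$

where $u(x)$ is the first time $q$ reaches $x$. For $\gamma=0$, the last equation means $z'(t)=\alpha t^{\alpha-1}$. Call the solution $(q_\ell,z_\ell)$, and let $d(\ell)$ be the time at which $q_\ell$ returns to zero. Section 7.1 shows that these are well defined.

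**Theorem 2 (Limit law).** *Under these assumptions, $Q/(\mu\tau\sqrt R)$ converges in distribution, and with all moments, to a variable $\widehat Q$. For bounded continuous $F$,*

$$\mathbb E[F(\widehat Q)]=\frac{\mathbb E\int_0^{d(\ell)}F(q_\ell(t))\,dt}{\mathbb E[d(\ell)]},$$

*where $\ell$ is Rayleigh: $\Pr(\ell>x)=e^{-x^2/2}$.*

**Corollary 2 (Exact constants).** *Under the assumptions of Theorem 2:*

*(a) In case 2, $\ \mathbb E[T_Q]\sim\frac12\sqrt{\pi/2}\;\beta_{\min}/\sqrt R$.*

*(b) If $\alpha=1$, then $\widehat Q$ has density proportional to $e^{-v(x)}$ on $[0,\infty)$. Here $v(x)=\int_0^x(y\wedge\gamma)\,dy/(\gamma\wedge1)$, or $v(x)=x$ if $\gamma=0$. In particular, writing $g(0)=c_0/\beta$ for the setup density at zero,*

$$\mathbb E[T_Q]\sim\sqrt{\frac{2}{\pi\mu R\,g(0)}}\ \text{ if }\Delta\gg\sqrt{\mu\beta R},\qquad\mathbb E[T_Q]\sim\frac1{g(0)\,\Delta}\ \text{ if }\Delta\ll\sqrt{\mu\beta R}.$$

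*(c) If $\gamma=0$, then*
$$\mathbb E[\widehat Q]=\frac{\alpha(\alpha+1)^{1/\alpha}}{2(\alpha+2)}\cdot\frac{\mathbb E[\ell^{1+2/\alpha}]}{\mathbb E[\ell^{1/\alpha}]}.$$

*Proof.* Part (a) follows from $\mathbb E[\ell]=\sqrt{\pi/2}$.

In (b), equation (4) conserves $z^2/2+v(q)$. So the profile spends time $2\,dx/\sqrt{\ell^2-2v(x)}$ near each level $x$ that it reaches. Since $\ell^2/2$ is Exponential with mean one, averaging over $\ell$ gives a constant times $e^{-v(x)}\,dx$. The two displayed cases are $\gamma=\infty$ and $\gamma=0$.

In (c), integrate $q_\ell(t)=\ell t-t^{\alpha+1}/(\alpha+1)$ up to $d(\ell)=((\alpha+1)\ell)^{1/\alpha}$. ∎

Part (a) confirms, in this regime, the leading constant in the approximation of Williams et al. (2025). It also shows that this constant persists for random setups, with the minimum in place of the mean.

## 5. Key Ideas and Techniques

### 5.1 Where the Effective Setup Time Comes From

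When the queue is empty, each departure switches a server off. This continues until about $\sqrt R$ servers are missing, at which point the queue escapes and grows at a rate of order $\mu\sqrt R$. After time $t$, about $\min(\mu t\sqrt R,\Delta+\sqrt R)$ servers are in setup, and roughly a fraction $G(t)$ of them have finished. The missing servers are restored when this product reaches $\sqrt R$, which is (1).

### 5.2 Initial Steps: Notation and Renewal Cycles

Choose time units so that $\mu=1$. Constants $c,C>0$ may change between lines. They depend only on $\kappa$ and the order of the moment in question. Put

$$s=\sqrt R\ge10,\quad\theta=2+\min(\tau,\Delta/s),\quad p=G(\tau),\quad T=3\kappa\tau,\quad\Lambda(t)=-\log\Pr(S>t).$$

We will use

$$p\ge1/\theta,\qquad T\ge1,\qquad\theta\le3T,\qquad\Lambda(\tau/2)\le4/\theta.\tag{5}$$

The first follows from (1) and right continuity. Iterating (2) gives $1\le\beta\le\kappa\tau/p\le\kappa\tau(2+\tau)$, which yields the second and third. For the last, (1) gives $G(\tau/2)\le\min(1/2,2/\theta)$, and $-\log(1-x)\le2x$ on $[0,1/2]$.

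**Two levels.** Let

$$a=\lfloor R-2s\rfloor,\qquad b=\min(k,\lceil R+s\rceil),\qquad h=b-R.$$

Then $\min(\Delta,s)\le h\le1.1s$ and $b-a\le4s$. We call the system *tight* if $b=k$, so that $h=\Delta$. Otherwise it is *slack*, and $s\le h<\Delta$. The *missing capacity* and the *backlog* are

$$Y=(b-Z)^+,\qquad J=(N-b)^+.$$

Note that $Q\le Y+J$.

**The cycle.** A cycle starts at $N=Z=a$. Its *accumulation phase* ends at the first time $T_A$ with $Z>R-s$. The cycle ends at the next time $X$ with $Z=a$. Since $Z$ falls only when the queue is empty, $X$ is a renewal time. Let $f=1/\mathbb E[X]$. Outside the accumulation phase, $Z>a$ and $Y\le4s$.

### 5.3 Statement of Four Main Lemmas

The hypotheses of Theorem 1(a) are in force throughout.

**Lemma 1 (Accumulation is short).** *For every $n\ge1$, $\ \mathbb E[T_A^n]\le CT^n$ and $\mathbb E[\max_{t\le X}Y(t)^n]\le Cs^n$.*

**Lemma 2 (Cycles are long and costly).** *We have $\mathbb E[X]\ge c\,sT/h$ and $\mathbb E\int_0^XQ(t)\,dt\ge c\,(sT)^2/h$.*

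By renewal-reward and Cauchy–Schwarz, these two lemmas imply

$$\mathbb E[Y^n;Y>4s]\le CfTs^n,\qquad\mathbb E[Y^n]\le Chs^{n-1}.\tag{6}$$

For the second bound on the event $Y\le4s$, use $\mathbb E[Y]=h$ in the tight case and $h\ge s$ in the slack case.

**Lemma 3 (Backlog weighted by missing capacity).** *For every integer $n\ge2$, $\ \mathbb E[YJ^n]\le Ch(sT)^n$.*

**Lemma 4 (Cycles are not too long).** *If (3) holds, then $\mathbb E[X]\le CsT/h$.*

The proof of Lemma 4 uses Theorem 1(a), which needs only Lemmas 1–3.

### 5.4 Proof of Theorem 1, Assuming the Four Main Lemmas

**Upper bound.** For $n\ge2$, the drift of $J^n$ is

$$D_n=R\big((J+1)^n-J^n\big)\mathbf 1_{N\ge b}-Z\big(J^n-((J-1)^+)^n\big).$$

Since $Z\ge R+h-Y$,

$$D_n\le CR(J+1)^{n-2}+nYJ^{n-1}-hJ^{n-1}.\tag{7}$$

In steady state $\mathbb E[D_{n+1}]=0$. So Lemma 3 gives

$$\mathbb E[J^n]\le C(R/h)\,\mathbb E[(J+1)^{n-1}]+C(sT)^n.$$

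By Young's inequality, $\mathbb E[J^n]\le C(R/h+sT)^n$. Now use $Q\le Y+J$, (6) and $R/h\le R/\Delta+s$. Since $R/\Delta=\rho/(1-\rho)$, this proves (a) for $n\ge2$, and hence for $n=1$.

**Lower bound.** Lemmas 2 and 4 give $\mathbb E[Q]=f\,\mathbb E\int_0^XQ\,dt\ge csT$. In the slack case $R/\Delta\le s$, so we are done.

In the tight case, the zero drift of $N^2$ gives $\mathbb E[(N-R)(Z-R)]=R$. Here $Z-R=\Delta-Y$ and $N-R\ge-Y$. Therefore

$$\Delta\,\mathbb E[Q]=R+\mathbb E[(N-R)Y]\ge R-\mathbb E[Y^2]\ge R-C\Delta s.$$

Thus $R/\Delta\le\mathbb E[Q]+Cs\le C\,\mathbb E[Q]$. ∎

## 6. Proof of Theorem 1's Four Main Lemmas

### 6.1 Construction

Arrivals form a Poisson process of rate $R$. Take an independent unit-rate Poisson process of points $(t,w)$ in $(0,\infty)^2$. A point is a departure if $w\le Z(t-)$. Setup times are independent of both processes.

For real $z\ge0$, let $W_z(t)$ be the number of arrivals minus the number of points with $w\le z$, up to time $t$. This walk has drift $R-z$ and variance rate $R+z$. We use three pathwise facts.

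- **(F1)** While $Z\le z$, the increments of $N$ are at least those of $W_z$. While $Z\ge z$, they are at most those of $W_z$.
- **(F2)** $Z$ falls only by one, and equals $N$ when it does. So if $Q(0)=0$, then $Z(t)-\min_{[0,t]}N$ lies between zero and the number of setup completions by time $t$.
- **(F3)** Mark the $m$ oldest setups at some time. None of them is canceled as long as $Q\ge m$. Indeed, a cancellation leaves $Q=U$, and only older setups remain.

Given the past, the remaining setup times are independent of each other and of the future Poisson points. By (2), each is at most $T$ with probability at least $p$.

### 6.2 Three Basic Claims

**Claim 1 (A long queue gives many completions).** *Fix integers $m,n\ge1$ and an interval of length $nT$. There is a variable $K$, stochastically at least $\mathrm{Binomial}(nm,p)$, such that at least $K$ setups complete in the interval if $U\ge m$ throughout it.*

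*Proof.* Divide the interval into $n$ blocks of length $T$. At the start of each, mark the $m$ oldest setups and count those with remaining time at most $T$. If fewer than $m$ are present, pad the count with independent Bernoulli$(p)$ variables. Let $K$ be the total and apply (F3). ∎

**Claim 2 (A short queue gives few completions).** *Let $Q(0)=0$, and condition on both Poisson processes. Let $\sigma\le t$ be a stopping time with $U\le m$ on $[0,\sigma)$. Then the expected number of completions by time $\sigma$ is at most $m\Lambda(\kappa t)$.*

*Proof.* Consider the setup started by the $i$th arrival, with duration $S_i$. Let $e_i$ be how long it would run before cancellation or $\sigma$ if $S_i$ were infinite. Put $e_i=0$ if it does not start before $\sigma$. Then $e_i$ is independent of $S_i$. Before $\sigma$ the setup runs for time $S_i\wedge e_i$, and it completes only if $S_i\le e_i$.

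The variable $\Lambda(S)$ is stochastically at least Exponential with mean one. Hence $\mathbb E[\Lambda(S\wedge e)]\ge1-e^{-\Lambda(e)}=G(e)$ for every fixed $e$. The expected number of completions is therefore at most $\mathbb E\sum_i\Lambda(S_i\wedge e_i)$.

At most $m$ running intervals overlap at any time, so they can be split into $m$ families of disjoint intervals. By (2), $\Lambda(x+\kappa y)\ge\Lambda(x)+\Lambda(y)$. Each family thus contributes at most $\Lambda(\kappa t)$. ∎

**Claim 3 (Changing the arrival rate).** *Let $\Pr'$ be the law obtained by changing the arrival rate to $R+v\ge0$ on an interval of length $t$. For every event $E$, $\ \Pr(E)\ge\Pr'(E)^2e^{-v^2t/R}$.*

*Proof.* The likelihood ratio has second moment $e^{v^2t/R}$. Apply Cauchy–Schwarz. ∎

### 6.3 Proof of Lemma 1

Let $V=s^{-1}\sup_t(st/2-W_{R-s}(t))$. For $\eta=1/(4s)$, the process $\exp(\eta(st/2-W_{R-s}(t)))$ is a supermartingale, because

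$$\eta s/2+R(e^{-\eta}-1)+(R-s)(e^\eta-1)\le2R\eta^2-\eta s/2=0.$$

Hence $\Pr(V>x)\le e^{-x/4}$. By (F1) and (F2), for $t<T_A$,

$$N(t)\ge a+st/2-Vs,\qquad Z(t)\ge a-Vs.$$

Thus $Y\le(4+V)s$ throughout the cycle, which proves the second assertion.

For the first, fix an integer $j\ge1$ and suppose that $V\le j$ and $T_A>26jT$. On $[8jT,26jT]$ we have

$$Q(t)\ge s(t/2-j-2)\ge sT\ge s\theta/3,\qquad k-Z(t)\ge\Delta+s\ge s\theta/2.$$

So $U\ge m=\lceil s\theta/3\rceil$ there, and $Z$ does not fall. Since $Z$ stays in $[a-js,R-s]$, at most $3js$ setups complete in this interval.

The binomial variable in Claim 1 has mean $18jmp\ge6js$. A Chernoff bound now gives

$$\Pr(T_A>26jT)\le e^{-j/4}+e^{-6js/8}.\qquad∎$$

### 6.4 Proof of Lemma 2

**A favorable event.** Put $t_0=\tau/(800\kappa^2)$, so that $t_0\ge c$. Let $E$ be the event that

$$W_{R-s}\ge-4s\ \text{ and }\ W_{a-4s}\le40s(1+\tau)\quad\text{on }[0,t_0],$$

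$$W_{R-s}(t)\ge6s+st/2\quad\text{on }[t_0/2,t_0].$$

To bound its probability, add an independent Poisson stream of arrivals on $[0,t_0/2]$ with total mean $20s$. The augmented walks satisfy $E$ if the following three events occur.

- The original walks have $V\le4$. This fails with probability at most $e^{-1}$.
- The number of extra arrivals lies in $[10s,30s]$. By Chebyshev's inequality, this fails with probability at most $0.02$.
- The original $W_{a-4s}$ stays below $7s\tau+5s\sqrt\tau$ until time $\tau$. By Kolmogorov's inequality, this fails with probability at most $0.08$.

Claim 3 gives $\Pr(E)\ge\frac14e^{-800/t_0}\ge c$.

**Few setups complete.** On $E$, before time $T_A\wedge t_0$, (F1) and (F2) give $Z\ge a-4s$. A second use of (F1) gives $N\le a+40s(1+\tau)$. Hence

$$U\le\min\big(44s(1+\tau),\ \Delta+7s\big)\le44s\theta.$$

By (2) and (5), $400\Lambda(\kappa t_0)\le\Lambda(\tau/2)\le4/\theta$. So by Claim 2, the conditional expected number of completions by time $T_A\wedge t_0$ is at most $0.44s$. Ending the accumulation phase takes more than $s$ completions.

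Therefore $E\cap\{T_A>t_0\}$ has probability at least $c$. On this event, $Q(t)\ge J(t)\ge st/2$ for $t\in[t_0/2,t_0]$.

**Length and cost.** In the slack case $h\ge s$, and both bounds follow at once.

In the tight case, use (F1) with $z=k$ after time $t_0$. The walk $W_k$ takes expected time $\lceil st_0/4\rceil/\Delta$ to fall by $\lceil st_0/4\rceil$. Until it does, the cycle continues and $Q\ge J\ge st_0/4$. Since $\Delta=h$, both bounds follow. ∎

### 6.5 Proof of Lemma 3

Let $\varphi(y)=y(y+s)$, and consider $\varphi(Y)J^n$. A departure changes $Y$ only when $J=0$ both before and after it. So arrivals and departures give this quantity drift $\varphi(Y)D_n$. Setup completions can only decrease it.

Let $\Phi$ be the expected total decrease caused by completions in $[0,T]$, in steady state. By stationarity and (7),

$$\Phi=T\,\mathbb E[\varphi(Y)D_n]\le CT\,\mathbb E\big[Y(Y+s)\big(YJ^{n-1}+R(J+1)^{n-2}\big)\big].\tag{8}$$

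**Completions under a large backlog.** Suppose $J(0)=j\ge10sT$ and $Y(0)=y\ge1$. Mark the $m=\min(k-b+y,\lfloor j/2\rfloor)$ oldest setups, noting that $m\le U(0)$. Since $\theta\le3T$ and $\theta\le4+(k-b)/s$,

$$pm\ge m/\theta\ge\min(s,y)/4.$$

Let $K$ be the number of marked setups with remaining time at most $T$. Then

$$\mathbb E[\min(K,y)]\ge y\big(1-\mathbb E[e^{-K/y}]\big)\ge y\big(1-e^{-pm/(2y)}\big)\ge c\min(s,y).$$

Independently of $K$, the walk $W_b$ stays above $-j/2$ on $[0,T]$ with probability at least $1/2$, by Kolmogorov's inequality. Suppose it does. Then, until $Y$ reaches zero or time $T$ is reached, $Q\ge J\ge j/2\ge m$. By (F3), at least $\min(K,y)$ setups complete during this period, and each lowers $Y$ by one.

For $0\le i\le y$ we have $\varphi(y)-\varphi(y-i)\ge i(y+s)$. Also $(y+s)\min(s,y)\ge sy$. Therefore

$$\Phi\ge c\,s\,\mathbb E[YJ^n;\ J\ge10sT].\tag{9}$$

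**Combining the bounds.** Put $\Xi=T(Y+s)^2/s$, so that $\Xi\ge sT$. By (8) and (9),

$$\mathbb E[YJ^n]\le C\,\mathbb E\big[Y\big(\Xi^n+\Xi J^{n-1}+\Xi^2(J+1)^{n-2}\big)\big].$$

Young's inequality and (6) give $\mathbb E[YJ^n]\le C\,\mathbb E[Y\Xi^n]\le Ch(sT)^n$. ∎

### 6.6 Proof of Lemma 4

We need two further claims.

**Claim 4 (Descent).** *From any state outside the accumulation phase with $N\le b$, the cycle ends within time 8 with probability at least $c$.*

*Proof.* Until the cycle ends, $Z>a$. So by (F1) it ends no later than the time $W_a$ falls by $b-a\le4s$. Lower the arrival rate by $4s$. The walk then has drift at most $-s$, and it falls this far within time 8 with probability at least $1/2$. Apply Claim 3. ∎

In steady state, $[0,t]$ contains a renewal with probability at most $ft$. It meets an accumulation phase with probability at most $f(t+\mathbb E[T_A])$. Applying Claim 4 at the first time with $N\le b$ gives

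$$\Pr(N\le b\text{ at some time in }[0,t])\le Cf(t+T).\tag{10}$$

**Claim 5 (Return).** *Suppose the system is slack and (3) holds. For each $A\ge1$ there are $L,c_A>0$, depending only on $A$, with the following property. From any state with $Z>a$ and $N\le R+AsT$, the time $\zeta=\inf\{t:N(t)\le b\}$ satisfies $\Pr(\zeta\le LT)\ge c_A$.*

*Proof.* Let $y(t)=R-\min(Z(t),b)$. By (F2), $y$ is nonincreasing before $\zeta$, and $y(0)\le3s$. Counting only departures with $w\le\min(Z,b)$ gives

$$N(t)\le N(0)+\int_0^ty(u)\,du+M(t),\tag{11}$$

where $M$ is a martingale with variance rate at most $3R$. Equality holds as long as $Z\le b$. Set

$$\omega=s/\sqrt T,\quad A_1=A+6,\quad n=\lceil2400A_1\rceil,\quad\delta=1/(4n),\quad B=\sqrt{480n}.$$

*Step 1: The backlog bounds the deficit.* With probability at least $2/3$, $|M(T)|\le3\omega T$. Suppose this holds and $\zeta>T$. Put $x=(N(T)-R)/T$. Then

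$$0<x\le A_1s,\qquad y(T)\le x+3\omega.$$

The first bound follows from (11). For the second, if $y(T)>0$, then (11) is an equality and its integral is at least $Ty(T)$. Now restart the clock, and $M$, at time $T$.

*Step 2: A small backlog, $x\le B\omega$.* Lower the arrival rate by $y(0)^++\omega$, which is at most $\min(4s,(B+4)\omega)$. Until $\zeta$, the process $N$ is then dominated by a walk with drift $-\omega$. So $\zeta\le2BT$ with probability at least $1/2$ under the new law. By Claim 3, the original probability is at least $\frac14e^{-2B(B+4)^2}$.

*Step 3: A large backlog, $x>B\omega$.* Now $y(0)\le2x$. Let $m=\lceil\min(xT,\Delta)/4\rceil$. Since $\theta\le3\min(T,\Delta/s)$, we have $pm\ge x/(12A_1)$.

By (3) and (5), $p^2\ge1/(6RT)$, so $pxT\ge ps\sqrt T\ge1/\sqrt6$. Also $p\Delta\ge s/3$. Thus $pm\ge1/10$. Combining the two bounds on $pm$ gives $npm\ge100(x+1)$.

Take $K$ from Claim 1 on $[0,nT]$. By the Chebyshev and Kolmogorov inequalities, with probability at least $4/5$,

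$$K>3x\qquad\text{and}\qquad\sup_{t\le nT}|M(t)|\le xT/4.$$

On this event, by time $nT$ either $\zeta$ has occurred or $Z$ has exceeded $R+\delta x$. To see this, suppose neither happens. Since $\delta x\le s/4$, (11) is an equality, and $N\ge R+xT/2$ on $[0,nT]$. Hence $Q\ge xT/4$ and $k-Z\ge\Delta/4$, so $U\ge m$ throughout. More than $3x$ setups then complete while $Z$ never falls. This gives $Z(nT)>R+x$, a contradiction.

Suppose $Z$ exceeds $R+\delta x$ before $\zeta$. At that moment (11) gives $N\le R+(2n+2)xT$. From then until $\zeta$, we have $Z\ge R+\delta x$. By (F1), the expected remaining time to $\zeta$ is at most $(2n+2)T/\delta$. Markov's inequality completes the proof. ∎

**Lemma 4 in the slack case.** By Theorem 1(a), we can choose $A=A(\kappa)$ with $\Pr(N\le R+AsT)\ge1/2$. The accumulation phase has stationary probability at most $CfT$. By Claim 5 and (10), so does the event $\{Z>a,\ N\le R+AsT\}$. Hence $fT\ge c$, which suffices because $h\le1.1s$.

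**Lemma 4 in the tight case.** Here $p\ge1/4$ and $\mathbb E[Y]=h$. Let $H$ be the event that $N\le k$ at some time in $[0,T]$.

Off $H$, no setup starts or is canceled. So $Y(T)$ counts the initial setups with remaining time greater than $T$, and $\mathbb E[Y(T);H^c]\le(1-p)\,\mathbb E[Y(0)]$. By stationarity, (6) and (10),

$$ph\le\mathbb E[Y(T);H]\le\mathbb E[Y;Y>4s]+4s\Pr(H)\le CfsT.\qquad∎$$

## 7. Proof of the Limit Law

We find the limit of one cycle and apply renewal-reward. The system is eventually slack, $\tau\to\infty$, and $\theta\sim\min(\tau,\Delta/s)\to\infty$.

In case 1, $\tau/\beta\to0$ and $G(\tau)=1/\theta$. So the hazard rate of $S$ at age $\tau u$ is

$$\frac{\alpha u^{\alpha-1}+o(1)}{\tau\theta},\qquad\text{uniformly for bounded }u.\tag{12}$$

### 7.1 The Profile Is Well Defined

The case $\gamma=0$ is explicit, so let $\gamma>0$. While $z<0$, equation (4) integrates to

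$$z(t)=-\ell+\frac1{\gamma\wedge1}\int_0^t\alpha(t-r)^{\alpha-1}(q(r)\wedge\gamma)\,dr,\qquad q'=-z.$$

This Volterra system is Lipschitz and has a unique solution. In it $q$ increases, so $z$ reaches zero in finite time.

From then on the function $u$ is fixed, and (4) is an ordinary differential equation that is Lipschitz in $(q,z)$. Since $z$ keeps increasing while $q>0$, the curve $q$ returns to zero at a finite time $d(\ell)$, and $z(d(\ell))>0$.

### 7.2 Uniform Integrability of $X/\tau$

By Lemmas 2 and 4, $\mathbb E[X]\asymp T$. In steady state, $[0,t]$ contains no renewal with probability $f\,\mathbb E[(X-t)^+]$. It suffices to show that this probability is uniformly small when $t/T$ is large.

Fix $A$. By Claims 4 and 5, there are $L,c_A>0$ such that a renewal occurs within time $LT$ with probability at least $c_A$, from any state outside the accumulation phase with $N\le R+AsT$. If $[0,2nLT]$ contains no renewal, then one of the following occurs.

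- An accumulation phase covers $[0,nLT]$. By Lemma 1, this has probability at most $C/(nL)$.
- At half or more of the times $jLT$ with $n\le j<2n$, we have $N>R+AsT$. By Theorem 1(a), this has probability at most $C/A$.
- At least $n/2$ successive attempts at renewal fail. This has probability at most $(1-c_A)^{n/2}$.

Take $A$ large, and then $n$ large.

### 7.3 The Descent Ends at a Rayleigh Level

Start from $N=Z=a$ or from $N=Z=\lfloor R\rfloor$. Put $\ell_0=2$ or $\ell_0=0$, respectively.

Stop when $|N-R|/s$ reaches a large constant. Until then $U=O(s)$. Since $\Lambda(\kappa t)\to0$ for fixed $t$, Claim 2 shows that $o_P(s)$ setups complete by time $t$. By (F2), $Z$ is therefore within $o_P(s)$ of the running minimum of $N$.

The martingale part of $N/s$ converges to $\sqrt2\,\mathcal B$, where $\mathcal B$ is a standard Brownian motion. The running minimum is a Lipschitz function of the path. Hence $(N-R)/s$ converges on compact time intervals to the solution of

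$$d\xi=-\xi_*\,dt+\sqrt2\,d\mathcal B,\qquad\xi(0)=-\ell_0,\qquad\xi_*(t)=\min_{[0,t]}\xi.$$

By Itô's formula, $\exp(\xi_*\xi-\xi_*^2/2)$ is a local martingale. (It is of the type introduced by Azéma and Yor 1979.) Fix $x>\ell_0$ and stop when $\xi$ hits $-x$. The stopped martingale is bounded by $e^{x^2/2}$ and equals this value on hitting. If $-x$ is never hit, then $\xi_*$ has a strictly negative limit, so $\xi\to\infty$ and the martingale tends to zero. Thus $\ell=-\xi_*(\infty)$ satisfies

$$\Pr(\ell>x)=e^{-(x^2-\ell_0^2)/2}.$$

By a diagonal argument, we can choose times $t_1\to\infty$ with $t_1=o(\tau)$ and the following properties. Both $(R-Z(t_1))/s$ and $(R-\min_{[0,t_1]}Z)/s$ converge jointly in distribution to $\ell$. Also $Q(t_1)/s\to\infty$ and $Q(t_1)/(s\tau)\to0$ in probability.

### 7.4 The Burst Follows the Profile

Restart the clock in any sequence of states with

$$(R-Z)/s\to\ell>0,\qquad s\ll Q\ll s\tau,\qquad\text{all setup ages }o(\tau).$$

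Put $\hat q(t)=Q(\tau t)/(s\tau)$ and $\hat z(t)=(Z(\tau t)-R)/s$. We prove two statements in probability. First, $\hat q\to q_\ell$ locally uniformly on $[0,d(\ell))$. Second, $Z$ rises above $R$ without falling, and the system then reaches $N=Z=\lfloor R\rfloor$ at time $\tau(d(\ell)+o(1))$.

**A draining estimate.** Suppose $Z\ge R+z_1s$ and $N\le R+q_1s\tau$, for constants $z_1,q_1>0$. By (F1) and (F2), $N$ falls to $\lceil R+z_1s\rceil$ in expected time at most $q_1\tau/z_1$. Comparison with the driftless walk $W_R$ shows that $N$ then reaches $\lfloor R\rfloor$ in further time $O_P(1)$. At that moment $Z=N$.

**Case 1: tightness.** Fix $L$ larger than $d(\ell)$, $\max q_\ell$ and $\max z_\ell$. Stop when $Q=0$, or when one of $t,\hat q,\hat z$ reaches $L$. Until then $\hat z$ is nondecreasing and $U=O(s\theta)$. The martingale part of $N$ is $O_P(s\sqrt\tau)$, so

$$\hat q(t)=-\int_0^t\hat z(r)\,dr+o_P(1)$$

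uniformly. By (12), the compensator of $\hat z$ grows at the bounded rate

$$\frac1{s\theta}\sum_{\text{setups in progress}}\big(\alpha(\text{age}/\tau)^{\alpha-1}+o(1)\big).\tag{13}$$

The martingale part of $\hat z$ has variance $O(1/s)$. Thus the stopped pair is tight. Every limit $(q,z)$ is Lipschitz, with $q$ concave and $q'(0)=\ell$.

The limiting stopping time is positive. Indeed, $Z$ needs time of order $\tau$ to reach $R-\ell s/2$. Until then $N$ falls by at most $O_P(s)$, by comparison with $W_{R-\ell s/2}$, whereas $Q(0)\gg s$.

**Case 1: identifying the limit.** Pass to a convergent subsequence, and fix $t>0$ before the limiting stopping time. Concavity gives $q>0$ on $(0,t]$.

Rank the setups in progress from the oldest. A setup's rank equals $Q$ when it starts. It changes only when an older setup completes, and hence by $O(s)$ in total. The setups present at time zero have rank $o(s\tau)$.

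Suppose $\gamma>0$, and let $0<x<q(t)\wedge\gamma$. The setup with rank $(x+o(1))s\tau$ at time $\tau t$ started when $\hat q=x+o(1)$. By concavity, $u(x)$ is the only time in $[0,t]$ at which $q=x$. So this setup has age $\tau(t-u(x)+o(1))$. Moreover,

$$U(\tau t)/(s\tau)\to q(t)\wedge\gamma,\qquad\theta/\tau\to\gamma\wedge1.$$

Hence (13) converges to the right side of (4).

If $\gamma=0$, then $U(\tau t)\sim\Delta\sim s\theta$. Every setup in progress started when $\hat q=o(1)$, so it has age $\tau(t+o(1))$. Then (13) converges to $\alpha t^{\alpha-1}$.

By bounded convergence and Section 7.1, the limit is $(q_\ell,z_\ell)$ and the limiting stopping time is $d(\ell)$. Apply the draining estimate at time $\tau(d(\ell)-\delta)$. There $q_1=O(\delta)$, and $z_1$ is bounded away from zero. Letting $\delta\to0$ proves both statements.

**Case 2.** No setup completes before time $\tau(1-o(1))$. As above, the queue does not empty before then, so $\hat q(t)\to\ell t$ on $[0,1)$.

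Fix a large $L$ and $\delta<\min(1/2,\ell/(4L))$. At time $\delta\tau$, mark the $\lfloor\min(\delta\ell,1)s\theta/2\rfloor$ oldest setups. With probability tending to one, this many are present, and $Q$ exceeds their number until time $(1+2\delta)\tau$ or until $Z$ reaches $R+Ls$. By (F3), none is canceled during that period.

Each marked setup is due to finish by time $(1+2\delta)\tau$ with probability at least $G((1+\delta)\tau)$, which is bounded away from zero. Since $\theta\to\infty$, $Z$ reaches $R+Ls$ by that time with probability tending to one. Apply the draining estimate with $z_1=L$ and $q_1=3\ell$. Letting $\delta\to0$ and then $L\to\infty$ proves both statements.

### 7.5 Completion of the Proof

For bounded continuous $F$, put $r(\ell)=\int_0^{d(\ell)}F(q_\ell(t))\,dt$.

A cycle begins with a descent from $a$, followed by a burst. Its level $\ell^{(0)}$ is asymptotically Rayleigh conditioned to exceed 2. Independent descents from $\lfloor R\rfloor$ follow, with asymptotically Rayleigh levels $\ell_1,\ell_2,\dots$. Each is followed by a burst unless it reaches $a$, which ends the cycle. Descents take time $o(\tau)$. Therefore, with $I=\min\{i:\ell_i>2\}$,

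$$\frac1\tau\int_0^XF\Big(\frac{Q(t)}{s\tau}\Big)\,dt\ \Longrightarrow\ r(\ell^{(0)})+\sum_{i<I}r(\ell_i).$$

By Section 7.2, the means converge as well and the limit is integrable. Its mean is

$$\mathbb E[r(\ell)\mid\ell>2]+\frac{\mathbb E[r(\ell);\ell\le2]}{\Pr(\ell>2)}=\frac{\mathbb E[r(\ell)]}{\Pr(\ell>2)}.$$

Divide by the same expression for $F=1$. Renewal-reward gives the stated convergence in distribution. Since $R/\Delta=o(s)$, Theorem 1(a) bounds every moment of $Q/(s\tau)$ uniformly, so all moments converge. ∎

## 8. Conclusion and Future Work

**Summary.** Under the hypotheses of Theorem 1, the setup distribution determines the order of the mean queue length through one number, the effective setup time (1). In the regime of Theorem 2, the queue is a sequence of bursts of deterministic shape, each driven by a Rayleigh capacity deficit.

**Heavier tails.** Lognormal and Pareto setups are not $\kappa$-NBU. The example in Section 2 shows that a formula covering all distributions must involve the upper tail.

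**Remaining regimes.** We have not proved the lower bound without (3), which can fail only when both $\rho<R^{-1/2}$ and $\mu\tau>R$. Theorem 2 does not cover $k-R=O(\sqrt R)$. The constants in Theorem 1 are far from optimal, so numerical predictions should be based on Theorem 2.

**Other policies.** Our proofs use the rule of canceling the youngest setup. Whether another rule, or a delay before switching off, admits a similar effective setup time remains open.
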